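# Optimal control for control-affine neural ODE of fixed width: exact interpolation and strict saddles for any number of generic inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider control-affine neural ordinary differential equations in $\mathbb{R}^d$ with a frozen generic hidden layer of at least $12(d+1)^2$ neurons, activated by the hyperbolic tangent, the sigmoid or the softplus. For any number of data, and for all inputs outside a closed null set, we prove two results. First, if the error is the mean distance to the targets, the optimal trajectories of the $L^2$-regularized problem have exactly zero error in a long time horizon, for every choice of reachable targets. No local controllability is assumed. Second, for every smooth convex loss, each nonzero critical point of the unregularized problem is a global minimizer or a strict saddle. The negative curvature estimate is uniform on bounded sets of controls that displace the data by at least a fixed amount, and there it extends to sufficiently deep residual networks. Both results follow from the absence of trajectories satisfying the Goh condition, which we prove by counting transcendence degrees. Finally, we show that with one neuron and four points on the line the first result fails for almost all inputs.

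**Key words:** ensemble controllability, exact interpolation, Goh condition, neural ODE, optimal control, strict saddle property

**AMS subject classification:** 49K15, 53C17, 68T07, 93B05

**Abbreviated title:** Neural ODE of fixed width

## 1 Introduction

This paper concerns the training of neural ordinary differential equations when the data far outnumber the neurons. Neural ODE were proposed in [E17, HR17] as models of deep residual networks, with time playing the role of depth. As far as controllability is concerned, depth can replace width: a fixed number of scalar controls can steer arbitrarily many points at once (see [CLT20, AS22, RBZ23]). We ask whether depth can also replace width in the optimization problem.

Let $\mathbf{x}=(x^1,\dots,x^N)$ be a set of inputs in
$$(\mathbb{R}^d)^N_*:=\{\mathbf{x}\in(\mathbb{R}^d)^N: x^k\neq x^j \text{ for } k\ne j\}.$$
Each input evolves according to
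$$\begin{cases}\dot y(t)=w(t)\,\sigma(Ay(t)+c)+b(t),\\ y(0)=x^k.\end{cases}\tag{1.1}$$
The *hidden layer* $(A,c)\in\mathbb{R}^{h\times d}\times\mathbb{R}^h$ is frozen, and $h$ is its *width*. The control $u=(w,b)$ is common to all the inputs and takes values in $\mathcal U:=\mathbb{R}^{d\times h}\times\mathbb{R}^d$, which has dimension $m:=d(h+1)$. The *activation function* $\sigma$ acts componentwise, and throughout the paper it is one of
$$\tanh s,\qquad \varrho(s):=\frac1{1+e^{-s}},\qquad \log(1+e^s).\tag{1.2}$$
We write $y(t;\mathbf{x},u)\in(\mathbb{R}^d)^N$ for the $N$ solutions. Given an *error function* $\mathcal E$ on $(\mathbb{R}^d)^N$, training consists in minimizing
$$J_T(u):=\mathcal E(y(T;\mathbf{x},u))+\int_0^T|u(t)|^2dt,\tag{1.3}$$
or the first term alone.

Esteve, Geshkovski, Pighin and Zuazua [EGPZ20] showed that the optimal error is $\mathcal O(1/T)$ when the data can be interpolated. Bárcena-Petisco [BP22], whose work is our starting point, proved that it is exactly zero for large $T$, provided that a small error can always be corrected by a control proportional to it. He verified this local controllability for a classification problem, and for point targets in a ReLU model whose inner weights are trained. In a control-affine system with point targets, however, it is false as soon as $N>h+1$ (see Remark 2.4).

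The same threshold appears in the study of the loss landscape. Barboni, Peyré and Vialard [BPV22] proved a Polyak–Łojasiewicz inequality for control-affine models, under a positivity assumption which needs at least $N$ features. With fewer features there may be critical points which are not minima, and the convergence theorem of Scagliotti [Sca23] gives only a critical point of the regularized functional. Gassiat and Suciu [GS24] avoid the saddles by starting from a white noise, which is not an $L^2$ control. They obtain convergence for step-two nilpotent systems and, in general, when the increment stays bounded.

Our main contribution is that, for almost all inputs, *a width depending only on $d$ is enough*. We assume that $h\ge 12(d+1)^2$ and that $A$ satisfies an explicit generic condition. For each $N$ we find an open set of inputs of full measure, independent of the targets and of the loss, on which:

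- the optimal trajectories for the distance loss reach any reachable targets exactly when $T$ is large (Theorem 2.2);
- for smooth convex losses, the Hessian of the training error has negative directions at every nonzero control which is not a global minimizer (Theorem 2.5).

As far as we know, neither property was known for (1.1) with a width independent of $N$. Controllability alone does not imply the first one, as we show in Appendix A.

The proofs belong to the line of research on singular trajectories. The obstruction to both properties is a trajectory satisfying the *Goh condition* [Goh66]. Its relation with the index of the second variation is due to Agrachev and Sarychev [AS96], and its relation with the Lipschitz regularity of the cost to Agrachev and Lee [AL09] (see also [ABB19, Chapter 12]). Agrachev and Gauthier [AG01] and Chitour, Jean and Trélat [CJT06] proved that generic systems with at least three controls have no such trajectories. Their transversality arguments perturb the vector fields freely on the state space, so they do not apply to (1.1). Here one fixed, explicit family of vector fields acts on $(\mathbb{R}^d)^N$ for every $N$. We replace transversality by an algebraic argument which uses only the freedom of the inputs.

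## 2 Main results

### 2.1 Optimal trajectories in a long time horizon

We denote the rows of $A$ by $a_1,\dots,a_h\in\mathbb{R}^d$.

*Hypothesis 1 (Hidden layer).* The width satisfies $h\ge12(d+1)^2$. The vectors $a_1,\dots,a_h$ are linearly independent over $\mathbb{Q}$, and any $d$ of them are linearly independent over $\mathbb{R}$.

The independence conditions hold almost surely if $A$ is drawn from a law with a density. Nothing is required of $c$.

Given nonempty closed target sets $Z_1,\dots,Z_N\subset\mathbb{R}^d$, we consider in this subsection
$$\mathcal E(\mathbf y):=\frac1N\sum_{k=1}^N\operatorname{dist}(y^k,Z_k).\tag{2.1}$$
The functional $J_T$ has minimizers by the direct method, since the final state is weakly continuous in $u$ (see Lemma 4.2).

*Hypothesis 2 (Interpolation).* There is $u_*\in L^2(0,1;\mathcal U)$ such that $\mathcal E(y(1;\mathbf{x},u_*))=0$.

This is necessary for a zero error, and it usually holds:

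**Proposition 2.1** (Ensemble controllability). *Let $d\geq2$ and assume Hypothesis 1. Then any $\mathbf{x}\in(\mathbb{R}^d)^N_*$ can be steered to any $\mathbf z\in(\mathbb{R}^d)^N_*$.*

Results of this kind are well known (see [CLT20, AS22]). We include a proof for (1.1) in Appendix B. Our first main result is:

**Theorem 2.2** (Zero error without local controllability). *Assume Hypothesis 1. For every $N\ge1$ there is an open set $\Omega_N\subset(\mathbb{R}^d)^N_*$ of full measure, depending only on $N$, $\sigma$, $A$ and $c$, such that the following holds for all $\mathbf{x}\in\Omega_N$ and all $\mathcal E$ of the form* (2.1).

*(a) If Hypothesis 2 holds, there is $T_0>0$ such that for $T\geq T_0$ every minimizer $u$ of $J_T$ satisfies*
$$\mathcal E(y(T;\mathbf{x},u))=0.\tag{2.2}$$

*(b) For all $R,\eta>0$ there is $T_0>0$ such that, for $T\geq T_0$,* (2.2) *holds for every local minimizer $u$ of $J_T$ in $L^2(0,T;\mathcal U)$ with*
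$$\int_0^T|u(t)|^2dt\le \frac{R^2}{T},\qquad \mathcal E(y(T;\mathbf{x},u))\le\mathcal E(\mathbf{x})-\eta .$$

*Example 2.3 (Ensemble controllability and classification).* Let $d\ge2$ and $\mathbf{x}\in\Omega_N$. By Proposition 2.1, part (a) applies whenever there are pairwise distinct points $z^k\in Z_k$. This covers $Z_k=\{z^k\}$ for every $\mathbf z\in(\mathbb{R}^d)^N_*$. It also covers every assignment of the inputs to class regions with nonempty interior.

*Remark 2.4 (Failure of local controllability).* Let $Z_k=\{z^k\}$ and $N>h+1$. The admissible velocities at $\mathbf z$ form a space of dimension at most $m<dN$, so some unit vector $p$ is orthogonal to all of them. Starting from $\mathbf z+\varepsilon p$, a control of size $\mathcal O(\varepsilon)$ changes $p\cdot y$ by only $\mathcal O(\varepsilon^2)$ in unit time. Thus [BP22, Hypothesis 2] fails.

### 2.2 Negative curvature of the training error

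Let $H:=L^2(0,1;\mathcal U)$, with norm $\|\cdot\|$, and let $\Phi(u):=y(1;\mathbf{x},u)$ be the *endpoint map*, which is smooth on $H$.

We also consider residual networks with $M$ layers. Let $H_M\subset H$ consist of the controls that take a constant value $(w_i,b_i)$ on each interval $(\frac iM,\frac{i+1}M)$. For $u\in H_M$, let $\Phi_M(u)$ be the result of applying to each input the scheme
$$y_{i+1}=y_i+\tfrac1M\big(w_i\sigma(Ay_i+c)+b_i\big),\qquad i=0,\dots,M-1.$$
We set $H_\infty:=H$ and $\Phi_\infty:=\Phi$.

**Theorem 2.5** (Strict saddle property). *Assume Hypothesis 1, and let $\mathbf{x}\in\Omega_N$ and $\mathcal E\in C^2((\mathbb{R}^d)^N)$.*

*(a) If $u\neq0$ and $\nabla\mathcal E(\Phi(u))\ne0$, the Hessian of $\mathcal E\circ\Phi$ at $u$ is negative definite on subspaces of arbitrarily large dimension. In particular, if $\mathcal E$ is convex, every nonzero control with a nonnegative Hessian is a global minimizer.*

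*(b) For all $R,\eta>0$ there are $\kappa>0$ and $M_0\in\mathbb{N}$, independent of $\mathcal E$, with the following property. If $M_0\le M\le\infty$ and*
$$u\in H_M,\qquad\|u\|\le R,\qquad|\Phi_M(u)-\mathbf{x}|\ge\eta,\tag{2.3}$$
*then some unit vector $v\in H_M$ satisfies*
$$(\mathcal E\circ\Phi_M)''(u)(v,v)\le-\kappa\,|\nabla\mathcal E(\Phi_M(u))|.$$

**Corollary 2.6** (Networks of finite depth). *Assume Hypothesis 1, and let $\mathbf{x}\in\Omega_N$ and $R,\eta>0$. There are $M_0$ and $T_0$ such that for $M_0\le M<\infty$:*

*(a) If $\mathcal E$ is given by* (2.1) *and $T\ge T_0$, every local minimizer of $\mathcal E(\Phi_M(u))+\|u\|^2/T$ with $\|u\|\le R$ and $\mathcal E(\Phi_M(u))\le\mathcal E(\mathbf{x})-\eta$ has zero error.*

*(b) Let $\mathbf z\in(\mathbb{R}^d)^N$. For almost every initial value in $H_M$ the following holds. If the gradient flow of $|\Phi_M(u)-\mathbf z|^2$ stays in the ball $\|u\|\le R$, and at some time satisfies $|\Phi_M(u)-\mathbf z|\le|\mathbf{x}-\mathbf z|-\eta$, then it converges to a control with $\Phi_M(u)=\mathbf z$.*

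The constants $T_0$, $\kappa$ and $M_0$ depend on the inputs, and hence on $N$. The width does not.

### 2.3 The Goh condition

We write (1.1) as $\dot y=\sum_{\alpha=1}^mu_\alpha f_\alpha(y)$, and we let vector fields act on $(\mathbb{R}^d)^N$ point by point. Our convention for the Lie bracket is $[f,g]=g'f-f'g$. An *adjoint state* along $y(t)=y(t;\mathbf{x},u)$ is a solution $p(t)=(p^1(t),\dots,p^N(t))$ of
$$\dot p^k=-\sum_{l=1}^h\sigma'(a_l\cdot y^k+c_l)\,(w_l\cdot p^k)\,a_l,\tag{2.4}$$
where $w_l$ is the $l$-th column of $w$. It satisfies the *Goh condition* if
$$\sum_{k=1}^Np^k(t)\cdot[f_\alpha,f_\beta](y^k(t))=0,\qquad\forall t\in[0,1],\quad\forall\alpha,\beta.\tag{2.5}$$
We do not require $p$ to annihilate the fields $f_\alpha$ themselves. Theorems 2.2 and 2.5 rest on:

**Theorem 2.7** (Absence of Goh trajectories). *Assume Hypothesis 1. For every $N\geq1$ there is an open set $\Omega_N\subset(\mathbb{R}^d)^N_*$ of full measure such that, if $\mathbf{x}\in\Omega_N$ and $u\in H\setminus\{0\}$, the only adjoint state satisfying* (2.5) *is $p=0$.*

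For large $N$, the equations (2.5) have many solutions at any single time, so we have to differentiate them a number of times proportional to $N$. Each differentiation brings $m=d(h+1)$ new unknowns, namely the next derivatives of the control. We show that it also brings at least $\lfloor h^2/4\rfloor$ new equations, whatever the nonzero control. If $h$ is large with respect to $d$, the equations prevail for every $N$.

## 3 Absence of Goh trajectories

Here we prove Theorem 2.7, and Hypothesis 1 is in force. Section 3.1 makes the system polynomial, and Section 3.2 gives an interpolation property of the derivatives of the brackets. Section 3.3 proves the theorem in an abstract differential field. Section 3.4 transfers it to $L^2$ controls, which cannot be differentiated.

### 3.1 Preliminaries

Since $\tanh s=2\varrho(2s)-1$, an invertible linear change of the control turns the system with $\tanh$ and $(A,c)$ into the system with $\varrho$ and $(2A,2c)$. This affects neither Hypothesis 1 nor Theorem 2.7. Two cases remain, and in each we describe a neuron by a *state* $s$ and a derivation $\partial$ of the polynomials in $s$:

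- **Sigmoid:** $s=\zeta$ and $\partial\zeta=\zeta(1-\zeta)$. We put $\xi:=\zeta$.
- **Softplus:** $s=(\xi,\zeta)$, $\partial\xi=\zeta$ and $\partial\zeta=\zeta(1-\zeta)$.

In both cases there are two *rest states*, with $\xi=0$ and $\xi=1$, at which $\partial\varphi$ vanishes for every polynomial $\varphi$. They are $\zeta=0,1$ for the sigmoid, and $(0,0)$, $(1,0)$ for the softplus. They need not be attained by an actual neuron.

We take $h$ copies $s_l$, with derivations $\partial_l$, and from now on $s=(s_1,\dots,s_h)$. For $y\in\mathbb{R}^d$, let $S(y)$ be the point with $\xi_l=\sigma(a_l\cdot y+c_l)$ and $\zeta_l=\varrho(a_l\cdot y+c_l)$. For a field $K\supset\mathbb{R}$ and $f,g\in K[s]^d$ we define
$$\nabla_f:=\sum_{l=1}^h(a_l\cdot f)\,\partial_l,\qquad[f,g]:=\nabla_fg-\nabla_gf.$$
For real coefficients, these become the usual directional derivative and bracket after substituting $s=S(y)$. The real span of the $f_\alpha$ consists of all the $\mathbb{R}^d$-valued affine functions of $\xi=(\xi_1,\dots,\xi_h)$. We denote by $\mathcal G\subset\mathbb{R}[s]^d$ the real span of the brackets $[f_\alpha,f_\beta]$.

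**Lemma 3.1** (Independence of the neurons). *If $P$ is a nonzero real polynomial, the analytic function $\mathbf{x}\mapsto P(S(x^1),\dots,S(x^N))$ is not identically zero.*

*Proof.* Treating one point at a time, we may suppose that $N=1$. By avoiding countably many hyperplanes, we choose $e\in\mathbb{R}^d$ such that the numbers $\lambda_l:=a_l\cdot e$ are independent over $\mathbb{Q}$. We restrict to the line $y=\tau e$. Distinct monomials in the functions $E_l:=e^{\lambda_l\tau+c_l}$ have distinct exponents. Hence the $E_l$ are algebraically independent, and so are the $\zeta_l=E_l/(1+E_l)$. This settles the sigmoid.

For the softplus, suppose that $P(\xi(\tau),\zeta(\tau))\equiv0$. The complex singularities of $\xi_l=\log(1+E_l)$ have imaginary parts in $\pi(2\mathbb{Z}+1)/\lambda_l$, so different neurons have no common singularity. Analytic continuation around one of them adds $\pm2\pi i$ to one $\xi_l$ and changes nothing else. Thus $P(\xi(\tau)+2\pi in,\zeta(\tau))=0$ for all $n\in\mathbb{Z}^h$. Every coefficient of $P$, as a polynomial in $\xi$, then vanishes at $\zeta(\tau)$ for all $\tau$. So $P=0$ by the first part. □

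### 3.2 Interpolation with the derivatives of the brackets

Let $K\supset\mathbb{R}$ be a field with an $\mathbb{R}$-linear derivation $D$, and let
$$F=b+\sum_{l=1}^hw_l\,\xi_l\neq0,\qquad b,w_l\in K^d.$$
For a polynomial $g$, let $g^D$ be obtained by applying $D$ to its coefficients. We define
$$\mathcal Lg:=g^D+[F,g],\qquad V_n:=\operatorname{span}_{\mathbb{R}}\{\mathcal L^ig:\ g\in\mathcal G,\ 0\le i\le n\}.$$
The elements of $V_n$ have coefficients in the subfield $K_n$ generated over $\mathbb{R}$ by the entries of $D^iw$ and $D^ib$, for $0\le i<n$. Clearly
$$\operatorname{tr.deg}_{\mathbb{R}}K_n\le nm.\tag{3.1}$$

An *edge of direction $l$* is obtained by putting each neuron $j\ne l$ at one of its rest states and leaving $s_l$ free. We set $\Lambda:=\lfloor h^2/4\rfloor$.

**Lemma 3.2** (Decoupled edges). *There is a family of $\Lambda$ edges such that, for each of them, with $l$ denoting its direction:*

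*(i) the restriction of $a_l\cdot F$ to the edge is not zero;*

*(ii) for every $e\in\mathbb{R}^d$ there is $g_e\in\mathcal G$ which equals $(\partial_l\xi_l)e$ on this edge and vanishes on the other edges of the family.*

*Proof.* A nonzero vector of $K^d$ is orthogonal to at most $d-1$ rows of $A$. Hence $a_l\cdot F\ne0$ for at least $h-d+1$ indices. Let $\mathcal A$ consist of $\lfloor h/2\rfloor$ of them, and let $\mathcal B$ be its complement. Then $|\mathcal A||\mathcal B|=\Lambda$.

Fix $l\in\mathcal A$. The affine function $a_l\cdot F$ is nonzero at some vertex $\xi\in\{0,1\}^h$. Freezing the coordinates in $\mathcal A$ at that vertex, we get a nonzero affine function of $\xi_{\mathcal B}$. It is nonzero on at least half of $\{0,1\}^{\mathcal B}$: either it is constant, or we can pair the vertices along a variable on which it depends. A real affine subspace of dimension $r$ contains at most $2^r$ vertices, because it projects injectively onto some $r$ coordinates. So the function is nonzero at $|\mathcal B|$ affinely independent vertices. Each of them, together with the frozen values on $\mathcal A\setminus\{l\}$, defines an edge of direction $l$ satisfying (i).

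Given one of these edges, let $\theta$ be a real affine function of $\xi_{\mathcal B}$ which equals $1$ at its vertex and $0$ at the other $|\mathcal B|-1$. Take $e_0\in\mathbb{R}^d$ with $a_l\cdot e_0=1$, and set
$$g_e:=[\theta e_0,\xi_le]=\theta\,(\partial_l\xi_l)\,e-\xi_l\,(\nabla_e\theta)\,e_0 .$$
The last term vanishes on every edge of the family, since the neurons in $\mathcal B$ are at rest. The factor $\partial_l\xi_l$ vanishes on the edges of other directions, and $\theta$ vanishes on the other edges of direction $l$. This proves (ii). □

**Lemma 3.3** (Hermite interpolation). *Let $(s^k)_{k\in I}$ be finitely many points with coordinates in $K$, all these coordinates being algebraically independent over $K_n$.*

*(a) If $n=0$ and $|I|\le\Lambda$, the vectors $(\psi(s^k))_{k\in I}$, for $\psi\in V_0$, span $(K^d)^I$ over $K$.*

*(b) If $n=2q-1$ and $|I|\le q\Lambda$, there are indices $l(k)$ such that the vectors*
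$$\Big(\psi(s^k),\ \frac{\partial\psi}{\partial\zeta_{l(k)}}(s^k)\Big)_{k\in I},\qquad\psi\in V_n,$$
*span $(K^{2d})^I$ over $K$. Here $\partial/\partial\zeta_l$ is the ordinary partial derivative.*

*Proof.* **Step 1: specialization.** Each conclusion says that some minor is nonzero. The minors are polynomials in the points, with coefficients in $K_n$. By algebraic independence, it suffices to prove the conclusion for one choice of points, and we choose them on the edges of Lemma 3.2. For (a), we put each point on a different edge, with $\zeta_l=1/2$, and use (ii).

**Step 2: restriction to an edge.** Consider an edge of the family, of direction $l$, and drop the index $l$ from $\xi_l$, $\zeta_l$ and $\partial_l$. On this edge, $a_l\cdot F$ becomes $\omega=\omega_1\xi+\omega_0\ne0$, with $\omega_1=a_l\cdot w_l$. Since the other neurons are at rest, we have there
$$\mathcal Lg=g^D+\omega\,\partial g-(a_l\cdot g)(\partial\xi)\,w_l .\tag{3.2}$$
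The right-hand side depends only on the restriction of $g$. Consequently, $\mathcal L^ig_e$ vanishes on the other edges of the family for all $i$. We may therefore place at most $q$ points on each edge, take $l(k)$ to be its direction, and treat the edges separately.

For $\vartheta\in\{0,1\}$ we define
$$\chi^\vartheta_0:=\partial\xi,\qquad\chi^\vartheta_{i+1}:=(\chi_i^\vartheta)^D+\omega\,\partial\chi_i^\vartheta-\vartheta\,\omega_1(\partial\xi)\chi_i^\vartheta.$$
By (3.2), on the edge,
$$\mathcal L^ig_e=\chi_i^0\,e\quad\text{if }a_l\cdot e=0,\qquad\qquad a_l\cdot\mathcal L^ig_e=\chi^1_i\quad\text{if }a_l\cdot e=1.\tag{3.3}$$

**Step 3: the degree of $\chi^\vartheta_i$ in $\zeta$ strictly increases with $i$.** Let $C\zeta^r$ be the leading term of $\chi_i^\vartheta$. Applying $D$ to the coefficients does not raise the degree.

For the sigmoid, $r\ge2$ and $C\in K$. The leading term of $\chi^\vartheta_{i+1}$ is $-(r-\vartheta)\omega_1C\zeta^{r+2}$ if $\omega_1\ne0$, and $-r\omega_0C\zeta^{r+1}$ otherwise.

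For the softplus, $r\geq1$ and $C\in K[\xi]$. The coefficient of $\zeta^{r+1}$ in $\chi^\vartheta_{i+1}$ is
$$-r\omega C+\omega\,\frac{dC}{d\xi}-\vartheta\omega_1C.$$
It is nonzero, because its first term has a higher degree in $\xi$ than the other two.

**Step 4: choice of the points.** By Step 3, the space $W^\vartheta:=\operatorname{span}_K\{\chi^\vartheta_0,\dots,\chi^\vartheta_n\}$ has dimension $2q$. Moreover, each of its subspaces of dimension at least two contains two nonzero elements of different degrees in $\zeta$. Their Wronskian with respect to $\zeta$ is a nonzero polynomial.

So there is a point of the edge at which the value and the $\zeta$-derivative are independent functionals, both on $W^0$ and on $W^1$. In each space we pass to the common kernel of these two functionals, and repeat. We obtain $q$ points at which values and $\zeta$-derivatives can be prescribed arbitrarily, in both spaces.

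Given vector-valued data at these points, we first match their products with $a_l$, using the second identity in (3.3). The remainder is orthogonal to $a_l$, and we match it using the first identity. This proves (b). □

### 3.3 The Goh condition in a differential field

The next proof differentiates a linear relation with respect to the points that carry it, as in Terracini's lemma on secant varieties [Ter11].

**Proposition 3.4.** *Let $K$, $D$ and $F\neq0$ be as in Section 3.2. Let $s^1,\dots,s^N$ be points whose coordinates belong to $K$ and are algebraically independent over $\mathbb{R}$, and let $p^1,\dots,p^N\in K^d$. Suppose that, for all $k$,*
$$Ds^k=(\nabla_Fs)(s^k),\qquad Dp^k=-\sum_{l=1}^h(\partial_l\xi_l)(s^k)\,(w_l\cdot p^k)\,a_l,\tag{3.4}$$
*and that $\sum_kp^k\cdot g(s^k)=0$ for all $g\in\mathcal G$. Then $p^1=\dots=p^N=0$.*

*Proof.* Suppose not. After discarding the indices with $p^k=0$, we may assume that $N\ge1$ and that every $p^k$ is nonzero.

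**Step 1: differentiating in time.** By (3.4), $D\big(p^k\cdot g(s^k)\big)=p^k\cdot(\mathcal Lg)(s^k)$ for all $g\in K[s]^d$. Hence, for all $n$,
$$\sum_{k=1}^Np^k\cdot\psi(s^k)=0,\qquad\forall\psi\in V_n.\tag{3.5}$$
If $N\le\Lambda$, this contradicts Lemma 3.3(a). So let $N>\Lambda$, and put $q:=\lceil N/\Lambda\rceil$ and $n:=2q-1<3N/\Lambda$. Since $h-1\ge12d(d+2)$, we have $\Lambda\ge(h-1)(h+1)/4\ge3(d+2)m$. Therefore
$$(d+2)\,nm<N.\tag{3.6}$$

**Step 2: most points are independent of the control.** Let $\mathcal T$ be a maximal subset of the coordinates of $s^1,\dots,s^N$ which is algebraically independent over $K_n$. By (3.1) and the additivity of the transcendence degree, at most $nm$ coordinates lie outside $\mathcal T$. Let $I$ be the set of those $k$ for which all the coordinates of $s^k$ are in $\mathcal T$. Then
$$N-|I|\le nm.\tag{3.7}$$
Since $|I|\le N\le q\Lambda$, Lemma 3.3(b) applies to these points and provides indices $l(k)$.

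**Step 3: differentiating with respect to the points.** For each $k\in I$ there is a derivation $\delta_k$ of $K$ which sends $\zeta^k_{l(k)}$ to $1$, and vanishes on $K_n$ and on the rest of $\mathcal T$. Indeed, $\mathcal T$ is part of a transcendence basis over $K_n$, and in characteristic zero derivations extend to algebraic extensions.

The coefficients of $\psi\in V_n$ lie in $K_n$. Applying $\delta_k$ to (3.5), we thus get
$$\begin{aligned}&p^k\cdot\frac{\partial\psi}{\partial\zeta_{l(k)}}(s^k)+\sum_{j\in I}\delta_kp^j\cdot\psi(s^j)\\&\qquad=-\sum_{j\notin I}\delta_kp^j\cdot\psi(s^j)-\sum_{\tau^j\notin\mathcal T}(\delta_k\tau^j)\;p^j\cdot\frac{\partial\psi}{\partial\tau}(s^j).\end{aligned}\tag{3.8}$$
In the last sum, $\tau$ denotes one of the variables of $s$, and $\tau^j$ is its value at $s^j$.

**Step 4: counting.** We regard both sides of (3.8) as maps from $V_n$ to $K$. The $|I|$ left-hand sides are linearly independent over $K$, by Lemma 3.3(b) and because $p^k\ne0$.

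The right-hand sides are $K$-linear combinations of maps which do not depend on $k$. These are the $d(N-|I|)$ components of $\psi(s^j)$ for $j\notin I$, and the at most $nm$ maps in the last sum. By (3.7), it follows that $|I|\le(d+1)nm$. Using (3.7) again, $N\le(d+2)nm$, which contradicts (3.6). □

### 3.4 Conclusion of the proof

As in [CJT06], we deal with measurable controls by differentiating identities on sets of positive measure. Noetherianity then gives one exceptional set for all the controls.

*Proof of Theorem 2.7.* **Step 1: an ideal.** Let $\mathcal R$ be the ring of real polynomials in $(s^k,p^k)_{k=1}^N$. Let $X_\alpha$ be the derivation of $\mathcal R$ given by the right-hand sides of (3.4) with $F=f_\alpha$.

Let $\mathfrak a_0$ be the radical of the ideal generated by the polynomials $\sum_kp^k\cdot g(s^k)$, for $g\in\mathcal G$. Let $\mathfrak a_{r+1}$ be the radical of the ideal generated by $\mathfrak a_r$ and by the determinants
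$$\det\,(X_\alpha Q_\beta)_{\alpha,\beta=1}^m,\qquad Q_1,\dots,Q_m\in\mathfrak a_r.\tag{3.9}$$
This increasing chain stabilizes at a radical ideal $\mathfrak a$, which is the intersection of its finitely many minimal primes. We call such a prime *relevant* if it does not contain all the variables $p^k_i$.

**Step 2: each relevant prime $\mathfrak p$ contains a nonzero polynomial in $s^1,\dots,s^N$ alone.** Suppose not, and let $K$ be the field of fractions of $\mathcal R/\mathfrak p$. In $K$, the coordinates of the $s^k$ are algebraically independent over $\mathbb{R}$, and some $p^k$ is nonzero.

The determinants (3.9) with $Q_\beta\in\mathfrak a$ vanish in $K$. Hence there is $\hat u\in K^m\setminus\{0\}$ such that the derivation
$$D:=\sum_\alpha\hat u_\alpha X_\alpha:\mathcal R\to K$$
vanishes on $\mathfrak a$. Choose $B\notin\mathfrak p$ belonging to all the other minimal primes. If $Q\in\mathfrak p$, then $BQ\in\mathfrak a$, so $0=D(BQ)=B\,DQ$ in $K$. Thus $D$ vanishes on $\mathfrak p$, and it induces a derivation of $K$. This derivation satisfies (3.4) with $F=\sum_\alpha\hat u_\alpha f_\alpha\ne0$, which contradicts Proposition 3.4.

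Let $P$ be the product of one such polynomial from each relevant prime. We define
$$\Omega_N:=\{\mathbf{x}\in(\mathbb{R}^d)^N_*:\ P(S(x^1),\dots,S(x^N))\ne0\}.$$
By Lemma 3.1, this set is open and has full measure.

**Step 3: Goh trajectories start outside $\Omega_N$.** Let $u\ne0$, and let $p$ be a nonzero adjoint state satisfying (2.5). For $Q\in\mathcal R$, let $Q(t)$ be its value at $(S(y^k(t)),p^k(t))_k$. This function is absolutely continuous, and
$$\dot Q(t)=\sum_\alpha u_\alpha(t)(X_\alpha Q)(t).$$
Let $E:=\{t:u(t)\ne0\}$. The polynomials vanishing almost everywhere on $E$ form a radical ideal $\mathfrak b$, and $\mathfrak a_0\subset\mathfrak b$.

An absolutely continuous function has zero derivative almost everywhere on its zero set. So, if $Q_1,\dots,Q_m\in\mathfrak b$, the nonzero vector $u(t)$ annihilates the matrix $((X_\alpha Q_\beta)(t))$ for almost every $t\in E$. Its determinant is then in $\mathfrak b$. By induction, $\mathfrak a\subset\mathfrak b$.

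By continuity, every element of $\mathfrak a$ vanishes at $t_0:=\operatorname{ess\,inf}E$. Since $y$ and $p$ are constant on $[0,t_0]$, it also vanishes at $t=0$. The prime ideal $\{Q:Q(0)=0\}$ therefore contains a minimal prime of $\mathfrak a$. That prime is relevant, because $p(0)\ne0$. Hence $P(S(x^1),\dots,S(x^N))=0$, that is, $\mathbf{x}\notin\Omega_N$. □

## 4 Optimal control without local controllability

We now deduce the remaining results. The change of control $u(t)\mapsto Tu(Tt)$ preserves the final state and transforms $J_T$ into
$$\mathcal J_T(u):=\mathcal E(\Phi(u))+\frac{\|u\|^2}T,\qquad u\in H,\tag{4.1}$$
as observed in [EGPZ20, BP22]. We work with $\mathcal J_T$, and use the same symbol when $\Phi$ and $H$ are replaced by $\Phi_M$ and $H_M$.

### 4.1 Construction of directions of negative curvature

The derivatives $\Phi'(u)v$ and $\Phi''(u)(v,v)$ are the final values of the solutions of
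$$\begin{aligned}\dot Y_1&=\sum_\alpha\big(u_\alpha f_\alpha'(y)Y_1+v_\alpha f_\alpha(y)\big),\\ \dot Y_2&=\sum_\alpha\big(u_\alpha f_\alpha'(y)Y_2+u_\alpha f_\alpha''(y)(Y_1,Y_1)+2v_\alpha f_\alpha'(y)Y_1\big),\end{aligned}\tag{4.2}$$
with $Y_1(0)=Y_2(0)=0$. The following oscillation argument is classical (see [AS96, ABB19]). We give it in full because we need it at controls which are not critical.

**Lemma 4.1** (Infinite index). *Assume Hypothesis 1, and let $\mathbf{x}\in\Omega_N$, $u\in H\setminus\{0\}$ and $\bar p\in(\mathbb{R}^d)^N\setminus\{0\}$. Then $\bar p\cdot\Phi''(u)$ is negative definite on subspaces of arbitrarily large dimension.*

*Proof.* Let $p$ be the adjoint state with $p(1)=\bar p$. By (2.4) and (4.2),
$$\bar p\cdot\Phi''(u)(v,v)=\int_0^1\sum_\alpha p\cdot\big(u_\alpha f_\alpha''(y)(Y_1,Y_1)+2v_\alpha f'_\alpha(y)Y_1\big)dt.\tag{4.3}$$
By Theorem 2.7 and the antisymmetry of the bracket, there are $\alpha,\beta$ and an open interval on which $p\cdot[f_\alpha,f_\beta](y)<0$. For $\theta$ smooth and compactly supported in this interval, let $v^{\theta,\nu}$ have components
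$$v_\alpha=\sqrt\nu\,\theta(t)\cos\nu t,\qquad v_\beta=\sqrt\nu\,\theta(t)\sin\nu t,$$
the others being zero.

In the Duhamel formula for $Y_1$, the factors multiplying $v_\alpha$ and $v_\beta$ are absolutely continuous. Integration by parts and the Riemann–Lebesgue lemma give, uniformly in $t$ as $\nu\to\infty$,
$$Y_1=\nu^{-1/2}\,\theta\,\big(f_\alpha(y)\sin\nu t-f_\beta(y)\cos\nu t\big)+o(\nu^{-1/2}).$$
Inserting this in (4.3), we obtain
$$\lim_{\nu\to\infty}\bar p\cdot\Phi''(u)(v^{\theta,\nu},v^{\theta,\nu})=\int_0^1\theta^2\,p\cdot[f_\alpha,f_\beta](y)\,dt.$$
The limit is negative definite in $\theta$. On any finite-dimensional space of functions $\theta$, the quadratic forms on the left are therefore negative definite for large $\nu$. □

**Lemma 4.2** (Weak continuity). *Let $M_n\to\infty$, where the value $\infty$ is allowed. Let $u_n,v_n\in H_{M_n}$ converge weakly to $u,v$. Then $\Phi_{M_n}(u_n)\to\Phi(u)$ and $\Phi_{M_n}''(u_n)(v_n,v_n)\to\Phi''(u)(v,v)$.*

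*Proof.* By (1.1) and (4.2), $Y=(y,Y_1,Y_2)$ solves a system $\dot Y=G(Y)U$, with $U=(u,v)$ and $G$ smooth. Differentiating the residual network twice gives the Euler scheme for this same system. Its piecewise affine interpolant satisfies
$$Y^n(t)=Y(0)+\int_0^tG\big(Y^n(\lfloor M_n\tau\rfloor/M_n)\big)U_n(\tau)\,d\tau,$$
where the rounding is omitted if $M_n=\infty$.

The first and second derivatives of the $f_\alpha$ are bounded. So Grönwall's inequality, applied successively to the three components, bounds $Y^n$ uniformly. Then $Y^n$ is bounded in $C^{1/2}([0,1])$. Along any uniformly convergent subsequence we may pass to the limit in the integral equation, and the limit is $Y$ by uniqueness. □

**Proposition 4.3** (Uniform negative curvature). *Assume Hypothesis 1, and let $\mathbf{x}\in\Omega_N$ and $R,\eta>0$. There are $\kappa>0$ and $M_0$ such that, if $M_0\le M\le\infty$, $u$ satisfies* (2.3) *and $\bar p\in(\mathbb{R}^d)^N$, some unit vector $v\in H_M$ satisfies*
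$$\Phi_M'(u)v=0,\qquad\bar p\cdot\Phi_M''(u)(v,v)\le-\kappa|\bar p|.$$

*Proof.* It suffices to consider $|\bar p|=1$. If the claim is false, for each $n$ it fails with $\kappa=1/n$ for some $M_n\ge n$, $u_n$ and $\bar p_n$. Along a subsequence, $u_n\rightharpoonup u$ and $\bar p_n\to\bar p$. Lemma 4.2 gives $|\Phi(u)-\mathbf{x}|\ge\eta$, so $u\ne0$.

By Lemma 4.1, there are $\gamma>0$ and a subspace $W$ of dimension $dN+1$ on which $\bar p\cdot\Phi''(u)(v,v)\le-2\gamma\|v\|^2$. The orthogonal projections $\Pi_n$ onto $H_{M_n}$ converge strongly to the identity. Since $W$ has finite dimension, Lemma 4.2 gives, for large $n$,
$$\bar p_n\cdot\Phi''_{M_n}(u_n)(\Pi_nv,\Pi_nv)\le-\gamma\|v\|^2\le-\gamma\|\Pi_nv\|^2,\qquad\forall v\in W.$$
In particular, $\Pi_nW$ has dimension $dN+1$, so it contains a unit vector in the kernel of $\Phi'_{M_n}(u_n)$. This is a contradiction when $1/n<\gamma$. □

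*Proof of Theorem 2.5.* For $v\in\ker\Phi_M'(u)$ we have
$$(\mathcal E\circ\Phi_M)''(u)(v,v)=\nabla\mathcal E(\Phi_M(u))\cdot\Phi_M''(u)(v,v).$$
This kernel has codimension at most $dN$. So (a) follows from Lemma 4.1, and (b) from Proposition 4.3. □

### 4.2 Vanishing of the error

The error (2.1) is not differentiable, so we derive optimality conditions by smoothing it. The next lemma needs no assumption on the hidden layer or on the inputs.

**Lemma 4.4** (Optimality conditions). *Let $\mathcal E$ be given by* (2.1)*, let $M\le\infty$, and let $u$ be a local minimizer of $\mathcal J_T$ in $H_M$. There are sequences $u_n\to u$ in $H_M$ and $\bar p_n\to\bar p$ such that*
$$\Phi_M'(u)^*\bar p=-\frac2Tu,\tag{4.4}$$
$$\bar p_n\cdot\Phi_M''(u_n)(v,v)\ge-\frac4T\|v\|^2,\qquad\forall v\in\ker\Phi_M'(u_n).\tag{4.5}$$
*Moreover, $|\bar p|\ge1/N$ if $\mathcal E(\Phi_M(u))>0$.*

*Proof.* Let $z^k$ be a point of $Z_k$ nearest to $\Phi_M(u)^k$, and define
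$$\mathcal E_n(\mathbf y):=\frac1N\sum_{k=1}^N\big(|y^k-z^k|^2+n^{-2}\big)^{1/2}.$$
Then $\mathcal E\le\mathcal E_n$ everywhere, and $\mathcal E_n\le\mathcal E+1/n$ at $\Phi_M(u)$. Take a closed ball centred at $u$ on which $u$ minimizes $\mathcal J_T$. By weak lower semicontinuity, the smooth functional
$$v\mapsto\mathcal E_n(\Phi_M(v))+\frac{\|v\|^2+\|v-u\|^2}T$$
has a minimizer $u_n$ on this ball. Comparing with $u$, we get $\|u_n-u\|^2\le T/n$. Thus $u_n$ is interior for large $n$.

The vectors $\bar p_n:=\nabla\mathcal E_n(\Phi_M(u_n))$ are bounded, so a subsequence converges to some $\bar p$. The second-order condition at $u_n$ gives (4.5), and the limit of the first-order condition is (4.4). Finally, $|\bar p^k|=1/N$ whenever $\Phi_M(u)^k\ne z^k$. □

*Proof of Theorem 2.2 and Corollary 2.6(a).* **Step 1: local minimizers.** Let $\kappa$ and $M_0$ be given by Proposition 4.3 for $R+1$ and $\eta/2$, and let $M_0\le M\le\infty$. Let $u$ be a local minimizer of $\mathcal J_T$ with
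$$\|u\|\le R,\qquad0<\mathcal E(\Phi_M(u))\le\mathcal E(\mathbf{x})-\eta.$$
Since $\mathcal E$ is $1$-Lipschitz, $|\Phi_M(u)-\mathbf{x}|\ge\eta$. Hence Proposition 4.3 applies to the controls $u_n$ of Lemma 4.4 for large $n$. Together with (4.5), it gives $\kappa|\bar p_n|\le4/T$. In the limit we obtain $T\le4N/\kappa$. This proves Theorem 2.2(b) and Corollary 2.6(a), for any $T_0>4N/\kappa$.

**Step 2: global minimizers.** If $\mathcal E(\mathbf{x})=0$, the only minimizer is $u=0$, and its error is zero. Otherwise, let $R:=\|u_*\|$, with $u_*$ from Hypothesis 2. A minimizer satisfies $\mathcal J_T(u)\le R^2/T$. Thus $\|u\|\le R$, and $\mathcal E(\Phi(u))\le\mathcal E(\mathbf{x})/2$ for large $T$. Step 1 with $\eta=\mathcal E(\mathbf{x})/2$ proves Theorem 2.2(a). □

*Proof of Corollary 2.6(b).* We use two known facts in finite dimension:

- A bounded trajectory of the gradient flow of an analytic function converges to a critical point [Łoj84].
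- If a $C^1$ map has everywhere invertible differential, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set [LPP+19, Theorem 2].

The function $|\Phi_M-\mathbf z|^2$ is analytic and nonnegative, so its gradient flow exists for all positive times. We apply the second fact to its time-one map. For almost every initial value, a bounded trajectory then converges to a point $u$ with a nonnegative Hessian.

Under the assumptions of the corollary, $\|u\|\le R$ and $|\Phi_M(u)-\mathbf z|\le|\mathbf{x}-\mathbf z|-\eta$. So (2.3) holds, and Theorem 2.5(b) gives $\Phi_M(u)=\mathbf z$. □

### 4.3 Additional properties of the optimal control

Minimal-norm controls of a driftless system need not satisfy the normal Pontryagin equations (see Appendix A). In our setting they do, whatever the targets.

**Corollary 4.5** (Regularity of the minimal-norm interpolants). *Under the assumptions of Theorem 2.2(a), for $T\ge T_0$ the minimizers of $\mathcal J_T$ are exactly the controls of minimal norm among those with zero error. All of them are real-analytic in time.*

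*Proof.* Minimizers exist and have zero error, and $\mathcal J_T(u)=\|u\|^2/T$ on the controls with zero error. This gives the first claim. By (4.4),
$$u_\alpha(t)=-\frac T2\,p(t)\cdot f_\alpha(y(t)),\tag{4.6}$$
where $p$ is the adjoint state with $p(1)=\bar p$. Substituting (4.6) in (1.1) and (2.4), we see that $(y,p)$ solves an autonomous analytic system. Hence $y$, $p$ and $u$ are analytic. □

## 5 Further comments and open problems

- **The minimal width.** We have not optimized the bound $12(d+1)^2$, and we do not know whether a width linear in $d$ suffices. In particular, our theorems do not cover the square system $h=d$, $A=I$, $c=0$ of [BP22]. For that system the conclusion of Theorem 2.2(a) can fail when $d=1$, by Appendix A. We leave the case $d\geq2$ open.

- **Large controls.** Theorem 2.2(a) and Theorem 2.5(a) assume no bound on the control. The results on local minimizers and gradient flows do assume one. We do not exclude local minimizers of (4.1) with positive error whose norm diverges with $T$, nor gradient trajectories that escape to infinity.

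- **Quantitative estimates.** The constants $\kappa$, $T_0$ and $M_0$ come from a compactness argument. It would be useful to estimate them in terms of $N$ for random inputs, and to know whether $\Omega_N$ can be the whole of $(\mathbb{R}^d)^N_*$.

- **Other architectures.** The proof uses a polynomial differential equation for $\sigma$ with two rest states, and a hidden layer which does not change with time. It covers neither the ReLU nor trained inner weights.

## A A pathological case

We show that Theorem 2.2 needs some assumption on the width, even for generic inputs and reachable targets.

**Proposition A.1** (One neuron is not enough). *Consider $\dot y=w\tanh y+b$, with $d=1$ and $N=4$. For almost every $\mathbf{x}\in\mathbb{R}^4$ there is a reachable $\mathbf z$ such that, for $Z_k=\{z^k\}$ and every $T>0$, all the minimizers of $J_T$ have positive error.*

We use a theorem of Liu and Sussmann [LS95, Theorem 5] for systems with two independent vector fields. Suppose that a trajectory with $|u|=1$ has an adjoint state which always annihilates both fields and their bracket, and never annihilates all the brackets of length three. Then its sufficiently short arcs minimize $\int|u|\,dt$ between their endpoints.

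*Proof.* **Step 1: a minimizing trajectory.** With $\xi=\tanh y$, we set $f_0=1$, $f_1=\xi$ and $f_2:=[f_0,f_1]=1-\xi^2$. Then
$$[f_0,f_2]=2\xi^3-2\xi,\qquad[f_1,f_2]=\xi^4-1.$$
Let $e_1,\dots,e_4$ be the elementary symmetric functions of the four numbers $\tanh y^k$, and let $\lambda:=e_1/2$. At these four points $\xi^4=e_1\xi^3-e_2\xi^2+e_3\xi-e_4$, so
$$[f_1,f_2]-\lambda[f_0,f_2]=e_2f_2+(e_1+e_3)f_1-(1+e_2+e_4)f_0.$$
Starting from $\mathbf{x}\in\mathbb{R}^4_*$, we apply the feedback $(b,w)=(-\lambda,1)/\sqrt{1+\lambda^2}$. For any adjoint state, the functions $P_i:=p\cdot f_i(y)$ satisfy
$$\dot P_0=-wP_2,\qquad\dot P_1=bP_2,\qquad\dot P_2=w\big(e_2P_2+(e_1+e_3)P_1-(1+e_2+e_4)P_0\big).\tag{A.1}$$
Take $p(0)\ne0$ with $P_0(0)=P_1(0)=P_2(0)=0$. Then these three functions vanish at all times. Moreover, $p\cdot[f_0,f_2]$ never vanishes, because cubic polynomials interpolate at four points.

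By the theorem above, the arc on $[0,\varepsilon]$ is minimizing for small $\varepsilon$. We set $\mathbf z:=y(\varepsilon)$. The control has constant modulus, so its rescaling to $[0,1]$ has minimal $L^2$ norm among the controls that reach $\mathbf z$.

**Step 2: it does not minimize $\mathcal J_T$.** If some minimizer had zero error, the control of Step 1 would also be a minimizer. By (4.4), after scaling, some adjoint state would satisfy $(P_0,P_1)=(b,w)$ on $[0,\varepsilon]$. The first equation in (A.1) then gives $P_2=\dot\lambda/(1+\lambda^2)$. The third one, at $t=0$, becomes an analytic equation for $\mathbf{x}\in\mathbb{R}^4$. It suffices to see that this equation is not an identity.

Where $e_1=0$, it reads $\ddot\lambda=e_2\dot\lambda+e_3$. At such points, the power sums of orders $2$, $3$ and $5$ are $-2e_2$, $3e_3$ and $-5e_2e_3$. From $\dot\xi=w(1-\xi^2)(\xi-\lambda)$ we obtain
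$$\dot\lambda=-\tfrac32e_3,\qquad\ddot\lambda=-3e_3-6e_2e_3.$$
So the equation reduces to $e_3(8+9e_2)=0$. This fails when the numbers $\tanh x^k$ are $0$, $\frac1{10}$, $\frac2{10}$ and $-\frac3{10}$. □

## B Proof of Proposition 2.1

For $d\ge2$ the set $(\mathbb{R}^d)^N_*$ is connected. By the Chow–Rashevskii theorem (see [ABB19, Chapter 3]), it suffices to prove that the Lie algebra $\mathfrak g$ generated by the $f_\alpha$ takes arbitrary values at any distinct points $x^1,\dots,x^N$.

We use the affine coordinates $r_j=a_j\cdot y+c_j$, for $j=1,\dots,d$, with coordinate vectors $\mathbf e_j$. The algebra $\mathfrak g$ contains $e$ and $\sigma(r_j)e$ for all $e\in\mathbb{R}^d$. Hence it contains $\sigma^{(n)}(r_j)e$ for all $n$. Let $\bar{\mathfrak g}$ be the set of smooth vector fields whose jets of each finite order at the $N$ points are matched by some element of $\mathfrak g$. It is also a Lie algebra.

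**Step 1: $\varphi(r_j)e\in\bar{\mathfrak g}$ for every smooth $\varphi$.** Otherwise, a nonzero finite sum $\varphi\mapsto\sum_{i,q}\mu_{iq}\varphi^{(q)}(\tau_i)$, with distinct real $\tau_i$, would annihilate every derivative of $\sigma$. By analyticity,
$$\sum_{i,q}\mu_{iq}\,\sigma^{(q+1)}(\tau_i+\tau)\equiv0.$$
For the three functions in (1.2), $\sigma'$ is meromorphic and has poles, all of them on the imaginary axis. So the terms with different $i$ have disjoint poles, and the terms with the same $i$ have poles of different orders. This is a contradiction.

**Step 2: isolating one point.** Fix $k$. Suppose that $\chi$ is constant near each of the $N$ points, and that $\chi e\in\bar{\mathfrak g}$ for all $e$. Near these points,
$$[\chi\mathbf e_j,\varphi(r_j)e]=\chi\,\varphi'(r_j)\,e,$$
so the field on the right is in $\bar{\mathfrak g}$. We choose $\varphi'$ equal to $1$ near $r_j(x^k)$, and equal to $0$ near the other values that $r_j$ takes at the points. Starting from $\chi=1$ and doing this for $j=1,\dots,d$, we obtain a field in $\bar{\mathfrak g}$ which equals $e$ at $x^k$ and vanishes at the other points. □
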